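# LadderCode: The Exact Asymptotic Gap to the Elias–Butman Bound for Linear Codes with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian symbol is sent by a causal linear scheme over $T$ uses of an additive white Gaussian noise (AWGN) channel with active noisy feedback. Both links have block-average power constraints. If their total signal-to-noise ratios (SNRs) are $S$ and $\rho S$, the Elias–Butman converse limits the received SNR to $(1+\rho)S$. The best scheme was recently shown to miss this limit by a bounded amount, but the known bounds on the gap differ by a factor of order $\rho^3$ for large $\rho$. We determine the gap. For fixed $\rho>0$, the optimal SNR is $(1+\rho)S-\Gamma_{T-1}(\rho)+O(1/S)$, uniformly in $T\ge2$. Here $\Gamma_m(\rho)$ is the minimum of an explicit function of a palindromic sequence of $2m+1$ weights. A three-term recurrence turns the best weights into a code that attains the expansion. At fixed per-symbol powers the gap therefore converges, as $T\to\infty$, to a limit $\Gamma(\rho)$. We prove that $\Gamma(\rho)\sim4\rho$ as $\rho\to0$, and that $\Gamma(\rho)=\lambda_*\ln\rho+\lambda_0+o(1)$ as $\rho\to\infty$, where $\lambda_*\approx10.32$ is given by explicit integrals.

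**Index Terms.** Gaussian channels, active noisy feedback, linear codes, Jacobi matrices.

## I. Introduction

Noiseless feedback lets a linear scheme raise the received SNR of an AWGN channel exponentially in the blocklength [2], [3]. With a noisy, power-limited feedback link, the growth is only linear. Elias [4] and Butman [5] proved that the received SNR of a linear scheme is at most $(1+\rho)S$, the sum of the forward SNR $S$ and the feedback SNR $\rho S$. This holds even for *active* feedback, in which the receiver encodes what it sends back.

Nam, Jang, Tripathi and Love [1, Theorem 4 and Appendix I] showed that the converse is tight to first order. At fixed per-symbol powers, they bounded the additive gap of the best scheme by

$$\frac{\rho}{1+\rho}\le\liminf_{T\to\infty}\mathrm{Gap}^\star\le\limsup_{T\to\infty}\mathrm{Gap}^\star\le2(1+\rho)\max\{1,\rho(1+2\rho)\}.\tag{1}$$

The upper bound needs only one feedback transmission. Thus the first-order result does not distinguish an optimal code from a very simple one, and (1) does not say whether the gap stays bounded as the feedback link improves. This leads to the question studied here:

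> *Exactly how much SNR does the best causal linear scheme lose against the Elias–Butman bound, and which codes lose no more?*

We answer it up to an error $O(1/S)$ that is uniform in the blocklength. The limiting loss is the value of a nonconvex problem over triangular involutions. Its Karush–Kuhn–Tucker (KKT) conditions force every global minimizer to come from a symmetric ladder of $2\times2$ matrices, which can then be analyzed by complex-variable methods.

**Related Work.** Passive linear feedback is treated in [1], [6], [7]. For active feedback, the closest result is (1). Its upper bound rests on a one-time feedback construction that [1] credits to [8]. Elias [4] already analyzed the system with one feedback transmission, and we regard our constant for $T=2$ as implicit in his work. Error exponents [9] and nonlinear codes [10], [11] for active feedback concern other criteria or other classes of schemes.

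Several of our tools are classical. Describing a feedback loop by an oblique projection is standard in control [12]. Our recurrence is that of a Stieltjes string or lossless ladder network [13]. Identities of Pell type are familiar from Chebyshev approximation [14], and Green potentials are treated in [15]. Appendix G uses the BFGS rank-two update [16].

Table I compares the results.

| | Bounds of [1] | This paper |
|---|---|---|
| Gap as $T\to\infty$ | $\Theta(1)$ | converges to $\Gamma(\rho)$ |
| Small $\rho$ | between about $\rho$ and $2$ | $4\rho+O(\rho^2)$ |
| Large $\rho$ | between about $1$ and $4\rho^3$ | $\lambda_*\ln\rho+\lambda_0+o(1)$ |
| Proved SNR loss of the code against the optimum | $O(1)$ | $O(1/T)$ |

*Table I. The additive gap at fixed per-symbol powers.*

**Contributions.** For causal linear schemes under block-average power constraints:

1. We prove matching converse and achievability bounds, $\mathrm{Gap}^\star=\Gamma_{T-1}(\rho)+O(1/S)$ for fixed $\rho$ (Theorem 4).
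2. We show that every minimizer of the problem defining $\Gamma_m$ is a palindromic ladder code, and that each additional feedback round strictly lowers $\Gamma_m$ (Theorem 2).
3. We show that $\Gamma(\rho)$ is within absolute constant factors of $\ln(1+\rho)$ for all $\rho$, and we find the sharp constant at both ends (Theorem 3).

**Organization.** Section II gives the model and decomposes the gap. Section III introduces ladder codes and studies their loss. Section IV states the converse and achievability. Section V gives numerical values, and Section VI concludes. Full proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Also $[X,Y]=XY-YX$.

## II. System Model

We use the model of [1]. Let

$$S=\frac{TP_{\rm fw}}{\sigma_n^2},\qquad \rho=\frac{P_{\rm fb}\sigma_n^2}{P_{\rm fw}\sigma_z^2}>0,$$

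where $P_{\rm fw},P_{\rm fb}$ are the per-symbol power budgets and $\sigma_n^2,\sigma_z^2$ are the noise variances. After rescaling each link, the noises $n,\tilde n\in\mathbb R^T$ are independent standard Gaussian vectors. To send an independent $\theta\sim\mathcal N(0,1)$, a causal linear scheme $(g,F,A)$ uses the forward and feedback inputs

$$x=g\theta+F(An+\tilde n),\qquad v=A(x+n).$$

Here $F$ is strictly lower triangular and $A$ is lower triangular. The design problem is

$$\begin{aligned}\mathrm{SNR}^\star=\sup\ \ &g^{\mathsf T}\big[(I+FA)(I+FA)^{\mathsf T}+FF^{\mathsf T}\big]^{-1}g\\ \text{s.t. }\ &E_1:=\|g\|^2+\|FA\|_F^2+\|F\|_F^2\le S,\\ &E_2:=\|Ag\|^2+\|A(I+FA)\|_F^2+\|AF\|_F^2\le\rho S.\end{aligned}\tag{P1}$$

The least mean-squared error is $1/(1+\mathrm{SNR}^\star)$. We put $\mathrm{Gap}^\star=(1+\rho)S-\mathrm{SNR}^\star$.

The last feedback symbol affects no forward symbol, so we delete it. This leaves $m=T-1\ge1$ feedback rounds. Number the $N=2m+1$ transmissions in time order, so that odd indices are forward and even indices are feedback. Let $P_1,P_2$ be the projections onto the odd and even coordinates, and let $J=P_1-P_2$.

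A *causal involution* is a lower triangular $N\times N$ matrix $C$ with diagonal $J$ and $C^2=I$. Its *loss* is

$$D(C)=\tfrac14\|C-J\|_F^2=\tfrac14\big(\|C\|_F^2-N\big).$$

**Theorem 1 (Gap decomposition).** *Causal linear schemes correspond bijectively to pairs $(C,w)$ in which $C$ is a causal involution and $Cw=w$. If $u$ is the orthogonal projection of $w$ onto $\ker(C^{\mathsf T}-I)$, then*

$$E_i=\|P_iw\|^2+\tfrac14\|P_i(C-J)\|_F^2,\qquad \mathrm{SNR}=\|u\|^2 .$$

*Consequently,*

$$(1+\rho)S-\mathrm{SNR}=(S-E_1)+(\rho S-E_2)+D(C)+\|w-u\|^2.\tag{2}$$

*Proof.* The vector $w$ interleaves $g$ and $Ag$, and $(I+C)/2$ is a projection onto the graph of $A$. See Appendix A. ∎

In a scheme with bounded gap, $\|w\|^2$ is of order $S$, so the angle between $w$ and $u$ must vanish as $S$ grows. We therefore call $(C,w)$ *aligned* if $w\neq0$ and $Cw=C^{\mathsf T}w=w$. By triangularity, the first and last nonzero entries of such a $w$ have odd index. The *ratio* of the pair is $\|P_2w\|^2/\|P_1w\|^2$. Define

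$$\Gamma_m(\rho)=\min\{D(C):(C,w)\text{ is aligned, of size }2m+1,\text{ with ratio }\rho\}.\tag{P2}$$

Feasible pairs are constructed in the next section. The minimum is attained by compactness, since we may take $\|w\|=1$. Padding with an idle round gives $\Gamma_{m+1}\le\Gamma_m$, so the limit $\Gamma(\rho)=\lim_m\Gamma_m(\rho)$ exists.

## III. Ladder Codes and the KKT Characterization

### A. Construction

A *ladder* with $m$ rounds is a sequence of positive weights $W_1,\dots,W_N$. Let $G$ be the sum of the odd-indexed weights and $H$ the sum of the even-indexed weights. Define polynomials by

$$\phi_0=\phi_1=1,\qquad \phi_{t+1}(z)=\phi_{t-1}(z)+(-1)^{t-1}zW_t\,\phi_t(z),\quad 1\le t\le N.\tag{3}$$

Since $\deg\phi_t=t-1$, there is an invertible lower triangular matrix $B$ with

$$\psi(z):=\big(\sqrt{W_t}\,\phi_t(z)\big)_{t=1}^N=B\,(1,z,\dots,z^{N-1})^{\mathsf T}.$$

The *ladder code* is

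$$C=BJB^{-1},\qquad w=\psi(0)=\big(\sqrt{W_t}\big)_{t=1}^N.\tag{4}$$

Thus $C$ is the causal involution with $C\psi(z)=\psi(-z)$. Multiplying all weights by a constant does not change $C$.

The transfer matrix of (3) is

$$\mathcal T(z)=\begin{pmatrix}a&b\\c&d\end{pmatrix}=R_N\cdots R_1,\qquad R_t=\begin{pmatrix}1&zW_t\\0&1\end{pmatrix}\ (t\text{ odd}),\quad R_t=\begin{pmatrix}1&0\\-zW_t&1\end{pmatrix}\ (t\text{ even}).$$

The ladder is *palindromic* if $W_t=W_{N+1-t}$ for all $t$. In that case $b-c$ has exactly $m$ positive zeros $z_1<\dots<z_m$ (Appendix B), and we put $\xi_j=\ln|a(z_j)+b(z_j)|$. A palindromic ladder is *stationary* if

$$z_j\sinh2\xi_j=1,\qquad j=1,\dots,m.\tag{5}$$

### B. Global Optimality

**Theorem 2 (Ladder characterization).** *Let $m\ge1$ and $\rho>0$.*

1. *The code of a palindromic ladder is aligned. Its ratio is $H/G$ and its loss is $\sum_{j=1}^m c(z_j)^2=\sum_{j=1}^m\sinh^2\xi_j$.*
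2. *Up to the scale of $w$ and the signs of the coordinates, every minimizer of (P2) is the code of a stationary ladder with exactly $m$ rounds. In particular,*
$$\Gamma_m(\rho)=\min\Big\{\sum_{j=1}^m c(z_j)^2:\ W\in(0,\infty)^{2m+1}\text{ palindromic},\ H=\rho G\Big\}.\tag{6}$$
3. *We have $4\rho(1+\rho)=\Gamma_1(\rho)>\Gamma_2(\rho)>\cdots$.*

*Proof.* Part 1 follows by diagonalizing the Jacobi matrix of (3) (Appendix B). The KKT condition of (P2) makes $C$ anticommute with such a matrix, which forces the form (4) (Appendix C). A zero count (Appendix D) then shows that splitting the central weight lowers the loss of any stationary ladder (Appendix E). ∎

### C. Dependence on the Link Ratio

The Lagrange multiplier of (P2) is half the forward weight of the stationary ladder. This lets us study $\Gamma_m$ through its slope.

**Lemma 1 (Slope).** *Regard $\Gamma_m$ as a function of $\ell=\ln(1+\rho)$. It is continuous and tends to $0$ as $\ell\to0$. Every optimal stationary ladder at $\ell$ satisfies*

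$$\Gamma_m(\ell+\varepsilon)\le\Gamma_m(\ell)+\tfrac G2\varepsilon+o(\varepsilon)\quad\text{as }\varepsilon\to0\text{ from either side},\tag{7}$$

$$8<G\le8\cosh^2\xi_1\le8(1+2\rho)^2.\tag{8}$$

*Proof.* See Appendix E. ∎

By (7), $G/2$ bounds the right Dini derivatives of $\Gamma_m$ from above and the left Dini derivatives from below. Since $\Gamma_m$ is continuous, any continuous upper or lower bound on $G/2$ can be integrated in $\ell$. In particular, $\Gamma_m$ is locally Lipschitz in $\rho$, uniformly in $m$.

The function $\Psi(\kappa)=\int_0^\infty\operatorname{arsinh}(\kappa/\cosh t)\,dt$ increases from $0$ to $\infty$. Define $\kappa_*$ and $\lambda_*$ by

$$\Psi(\kappa_*)=\pi^2,\qquad \lambda_*=\frac1{2\pi}\int_0^\infty\Big(\sqrt{\cosh^2t+\kappa_*^2}-\cosh t\Big)dt.\tag{9}$$

**Theorem 3 (Logarithmic law).** *For every $\rho>0$,*

$$4\ln(1+\rho)\le\Gamma(\rho)\le\min\Big\{4\rho(1+\rho),\ \big(2+2\sqrt{1+\kappa_*^2}\big)\ln(1+\rho)\Big\}.\tag{10}$$

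*Hence $\Gamma(\rho)=4\rho+O(\rho^2)$ as $\rho\to0$. There is a constant $\lambda_0$ such that, as $\rho\to\infty$,*

$$\Gamma(\rho)=\lambda_*\ln\rho+\lambda_0+O(\rho^{-1/3}\ln\rho).\tag{11}$$

*Proof.* Each stationary ladder determines a probability measure whose Green potential is almost known on its support. This shows that $G/2$ is close to $\lambda_*$ when $\rho$ is large and $m\to\infty$. We then integrate using Lemma 1. See Appendix F. ∎

## IV. SNR Converse and Achievability

We now return to finite energies and state the main result.

**Theorem 4 (Exact gap).** *For each $\rho>0$ there is $K_\rho<\infty$ such that, for all $T\ge2$ and $S>0$,*

$$\big|\,\mathrm{SNR}^\star-(1+\rho)S+\Gamma_{T-1}(\rho)\,\big|\le K_\rho/S.\tag{12}$$

*For $S$ above a threshold that depends only on $\rho$, the lower bound on $\mathrm{SNR}^\star$ is achieved by an optimal ladder code, after scaling $g$ and replacing $(F,A)$ by $(F/s,sA)$ with $s=1+O(1/S)$. In particular, for fixed powers and noise variances,*

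$$\mathrm{SNR}^\star=\frac{TP_{\rm fw}}{\sigma_n^2}+\frac{TP_{\rm fb}}{\sigma_z^2}-\Gamma(\rho)+o(1)\qquad(T\to\infty).$$

*Proof.* For achievability, $s$ is chosen to exhaust both budgets. For the converse, a misalignment angle $\vartheta$ costs order $S\vartheta^2$ in (2). It can be removed while changing the loss and the ratio by only $O(\vartheta)$, in any dimension. See Appendix G. ∎

## V. Numerical Results

Numerical evaluation of (9) gives $\kappa_*\approx19.35$ and $\lambda_*\approx10.32$. The coefficient of the logarithm in the upper bound of (10) is about $40.8$. These decimals are not used in the proofs.

For links of equal quality, $\rho=1$, the bounds (1) give the interval $[0.5,12]$. One feedback round gives $\Gamma_1(1)=8$. For the two-round ladder $(5,6,2,6,5)$,

$$b-c=z(24-492z^2+1800z^4),\qquad c=-12z+72z^3,$$

and the loss is $5.5234\ldots$. Hence $2.77<\Gamma(1)<5.53$.

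For a feedback link that is 20 dB stronger, $\rho=100$, the bounds (1) allow any gap between $0.99$ and about $4\times10^6$. By (10), the limiting gap lies between $18.4$ and $189$.

## VI. Conclusion

Under block-average power constraints, the best causal linear scheme falls short of the Elias–Butman bound by $\Gamma_{T-1}(\rho)+O(1/S)$, and palindromic ladder codes attain this. The limiting gap grows logarithmically in the link ratio, with the constant (9). For general $\rho$ our description of $\Gamma$ is the limit of (6), which is not a closed form. We have not determined $\lambda_0$, the rate at which $\Gamma_m$ tends to $\Gamma$, or whether the optimal ladder is unique.

## References

[1] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

[2] P. Elias, "Channel capacity without coding," *Proc. IRE*, vol. 45, no. 3, p. 381, 1957.

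[3] J. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[4] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Trans. Inf. Theory*, vol. 13, no. 3, pp. 493–501, 1967.

[5] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, no. 3, pp. 392–400, 1969.

[6] Z. Chance and D. J. Love, "Concatenated coding for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 6633–6649, 2011.

[7] R. K. Mishra, D. Vasal, and H. Kim, "Linear coding for AWGN channels with noisy output feedback via dynamic programming," *IEEE Trans. Inf. Theory*, vol. 69, no. 8, pp. 4889–4906, 2023.

[8] Tung *et al.*, 2026; reference [37] of [1]. We know this work only through [1].

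[9] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1223–1236, 2011.

[10] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085.

[11] Y. Zhou, N. Devroye, M. Zefran, and G. Turan, "Nonlinear posterior-mean feedback codes for AWGN channels," arXiv:2610.05555, 2026.

[12] J. C. Doyle, T. T. Georgiou, and M. C. Smith, "The parallel projection operators of a nonlinear feedback system," *Systems Control Lett.*, vol. 20, 1993.

[13] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[14] M. L. Sodin and P. M. Yuditskii, "Functions deviating least from zero on closed subsets of the real axis," *St. Petersburg Math. J.*, vol. 4, 1993.

[15] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

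[16] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

## Appendix A. Proof of Theorem 1

List the forward coordinates first, and set

$$Y=\begin{pmatrix}I+FA&-F\end{pmatrix},\qquad \Pi=\begin{pmatrix}I\\A\end{pmatrix}Y=\begin{pmatrix}I+FA&-F\\A(I+FA)&-AF\end{pmatrix},\qquad w=\begin{pmatrix}g\\Ag\end{pmatrix}.$$

Since $Y\binom IA=I$, we have $\Pi^2=\Pi$ and $\Pi w=w$. In time order, $\Pi$ is lower triangular with diagonal $P_1$. Thus $C=2\Pi-I$ is a causal involution, and $C-J=2(\Pi-P_1)$ gives the formulas for $E_1$ and $E_2$.

Since $Yw=g$, the SNR is $w^{\mathsf T}Y^{\mathsf T}(YY^{\mathsf T})^{-1}Yw$. This is the squared norm of the projection of $w$ onto $\operatorname{ran}Y^{\mathsf T}=\ker(C^{\mathsf T}-I)$. Pythagoras' theorem gives (2).

Conversely, given $C$, put $\Pi=(I+C)/2$, $A=\Pi_{21}\Pi_{11}^{-1}$ and $F=-\Pi_{12}$. These filters are causal, because $\Pi_{11}$ is unit lower triangular. The idempotent $\Pi$ has rank $\operatorname{tr}\Pi=m+1$, so its range is the graph of $A$. It fixes this graph, so $\Pi_{11}=I+FA$. Hence $\Pi$ and its fixed vectors have the form above. ∎

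## Appendix B. Ladder Identities and Proof of Theorem 2, Part 1

*General ladders.* The polynomials $a,d$ are even, $b,c$ are odd, and $ad-bc=1$. Expanding the product shows that $a(iy)\ge1$ for real $y$. As $z\to0$,

$$b=Gz+O(z^3),\qquad c=-Hz+O(z^3),\qquad a+d=2-GHz^2+O(z^4).\tag{13}$$

As $z\to\infty$,

$$b\sim(-1)^mz^N\prod_tW_t,\qquad \frac ab\sim\frac1{W_1z},\qquad \frac db\sim\frac1{W_Nz},\qquad \frac cb\sim\frac1{W_1W_Nz^2}.\tag{14}$$

The matrix $\mathcal T$ determines the weights: the ratio of leading terms in its second column gives the last weight, whose factor can then be removed, and so on.

Put $\gamma=\frac12(\phi_{N+1}-\phi_N)=\frac12(a+b-c-d)$. Let $L$ be the symmetric tridiagonal matrix with

$$L_{t,t+1}=\frac{(-1)^{t-1}}{\sqrt{W_tW_{t+1}}},\qquad L_{11}=-\frac1{W_1},\qquad L_{NN}=\frac1{W_N},$$

and all other diagonal entries zero. With $e_N$ the last coordinate vector, (3) reads

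$$L\psi(z)=z\psi(z)-2\gamma(z)W_N^{-1/2}e_N.\tag{15}$$

The off-diagonal entries of $L$ are nonzero, so it has $N$ distinct real eigenvalues. They are the zeros of $\gamma$, and the eigenvectors are the corresponding $\psi(z)$. In particular, $Lw=0$. Take the inner product of (15) with an eigenvector $\psi(z')$ and let $z\to z'$. This gives

$$\|\psi(z')\|^2=2\gamma'(z')\,\phi_N(z').\tag{16}$$

*Palindromic ladders.* Exchanging the two diagonal entries of a $2\times2$ matrix reverses products and fixes each $R_t$. Hence the ladder is palindromic if and only if $a=d$, that is, if and only if $\gamma$ is odd. Assume this, and put $\beta=(b+c)/2$ and $p=a+\beta$. Then $\gamma=(b-c)/2$ and

$$p(z)p(-z)=a^2-\beta^2=1-\gamma^2.\tag{17}$$

Write the zeros of $\gamma$ as $z_j$, $|j|\le m$, with $z_{-j}=-z_j$. At these points $b=c=\beta$ and $\phi_N=\phi_{N+1}=p$. By (16) and $\gamma'(0)=(G+H)/2>0$, the sign of $p(z_j)$ is $(-1)^j$. With $\xi_{-j}=-\xi_j$, (17) gives

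$$p(z_j)=(-1)^je^{\xi_j},\qquad a(z_j)=(-1)^j\cosh\xi_j,\qquad \beta(z_j)=(-1)^j\sinh\xi_j.\tag{18}$$

The matrix $C$ fixes $w$ and permutes the other eigenvectors, which span $w^\perp$. So $C^{\mathsf T}w=w$, and the code is aligned with ratio $H/G$.

The reversed sequence $\phi_{N+1-t}(z_j)$ solves (3) at $-z_j$, with both initial values equal to $p(z_j)$. Hence $\|\psi(z_j)\|=e^{\xi_j}\|\psi(-z_j)\|$. In the orthonormal eigenvectors for $z_j$ and $-z_j$,

$$C=\begin{pmatrix}0&e^{\xi_j}\\e^{-\xi_j}&0\end{pmatrix},\qquad \tfrac12[C,C^{\mathsf T}]=\begin{pmatrix}\sinh2\xi_j&0\\0&-\sinh2\xi_j\end{pmatrix}.\tag{19}$$

Therefore $D(C)=\sum_{j=1}^m\sinh^2\xi_j=\sum_{j=1}^mc(z_j)^2$. ∎

For later use, put $\omega_j=1/|\gamma'(z_j)|$. By (14) and (18),

$$\frac a\gamma=\sum_{|j|\le m}\frac{\omega_j\cosh\xi_j}{z-z_j},\qquad \frac\beta\gamma=1+\sum_{|j|\le m}\frac{\omega_j\sinh\xi_j}{z-z_j}.\tag{20}$$

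## Appendix C. Every Minimizer Reduces to a Stationary Ladder

Let $(C,w)$ minimize (P2), with $\|w\|=1$.

*a) The KKT condition.* Let $X$ be small and symmetric, with $Xw=0$. Factor $I+X=OU$, where $O$ is orthogonal and $U$ is lower triangular with positive diagonal. Since $U^{\mathsf T}Uw=w$, the pair $(UCU^{-1},Uw)$ is aligned and $\|Uw\|=1$. The Frobenius norm of $UCU^{-1}$ equals that of $(I+X)C(I+X)^{-1}$. So the first variation of the loss is $\frac12\operatorname{tr}(X[C,C^{\mathsf T}])$.

To first order, $(O-I)_{ts}=-\operatorname{sgn}(t-s)X_{ts}$. Since $Uw=O^{\mathsf T}w$, the first variation of $\|P_2w\|^2$ is $\operatorname{tr}(XM)$. Here $M$ is symmetric, vanishes on index pairs of equal parity, and has

$$M_{ts}=\operatorname{sgn}(t-s)\,w_tw_s\qquad(t\text{ even},\ s\text{ odd}).$$

Let $P$ be the orthogonal projection onto $w^\perp$, and let $Q=PMP$. Step b) shows that $Q\ne0$. The Lagrange multiplier rule then gives a real $k$ with

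$$\tfrac12[C,C^{\mathsf T}]=kQ.\tag{21}$$

If $k=0$, then $C$ is normal and triangular, so $C=J$ and the ratio is zero. Hence $k\neq0$.

*b) The spectrum of $Q$.* Delete the zero entries of $w$, and group the others into maximal runs of indices of equal parity. The first and last runs have odd parity. So there are $2m'+1$ runs, with $1\le m'\le m$.

Let $W_t$ be the energy of $w$ on run $t$. The normalized restrictions of $w$ to the runs form an orthonormal basis of a space $\mathcal H$. The matrix $M$ vanishes on $\mathcal H^\perp$. In this basis of $\mathcal H$, we have $w=(\sqrt{W_t})_t$, and $M$ has the same form as above.

Summing (3) separately over odd and even indices gives, at each zero $z$ of $\gamma$,

$$zM\psi(z)=2\psi(z)-(1+\phi_N(z))\,w.$$

For $z\ne0$ the eigenvector $\psi(z)$ is orthogonal to $w$, so

$$Q\psi(z)=\frac2z\,\psi(z).\tag{22}$$

Thus $\operatorname{ran}Q=\mathcal H\cap w^\perp\ne\{0\}$.

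*c) Identifying $C$.* Since $C^2=I$, both $C$ and $C^{\mathsf T}$ anticommute with $[C,C^{\mathsf T}]$, and hence with $Q$. They therefore preserve $\mathcal H$ and $\mathcal H^\perp$. On $\mathcal H^\perp$ the involution $C$ is normal by (21). It is therefore orthogonal there and adds nothing to the loss.

On $\mathcal H$, the matrix $C$ is lower triangular in the run basis. Its first diagonal entry is $1$, because $Cw=w$. Anticommutation and (22) show that the zeros of $\gamma$ are symmetric about $0$, and that $C\psi(z_j)$ is a multiple of $\psi(-z_j)$. Comparing first coordinates shows that the multiple is $1$. So $\gamma$ is odd, the ladder is palindromic, and $C|_{\mathcal H}$ is its code.

*d) Normalization.* By (19), (21) and (22), $z_j\sinh2\xi_j=2k$ for $j\neq0$. The coefficient of $z^{-2}$ at infinity in $\beta/\gamma$, computed from (20) and from (14), is

$$\sum_j\omega_jz_j\sinh\xi_j=2/W_1^2>0.$$

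Hence $k>0$, and multiplying the weights by $2k$ gives a stationary ladder.

Finally, along the variation $X=\varepsilon Q$ we have $\ell=-\ln(1-\|P_2w\|^2)$ and $d\ell/d\varepsilon\ne0$. At $\varepsilon=0$,

$$\frac{dD}{d\ell}=k\|P_1w\|^2=\frac G2,\tag{23}$$

where $G$ refers to the stationary ladder.

## Appendix D. A Zero Count for Stationary Ladders

Fix a stationary ladder with $m$ rounds. On $\Omega=\mathbb C\setminus[-i,i]$, define

$$\xi(z)=\tfrac12\operatorname{arsinh}\frac1z,\qquad \alpha=a\cosh\xi-\beta\sinh\xi,\qquad \eta=\frac{\beta\cosh\xi-a\sinh\xi}{\gamma},$$

using the principal branch. By (5), $\xi(z_j)=\xi_j$ for $j\ne0$. By (18), the singularities of $\eta$ at these points are removable, and $\alpha(z_j)=(-1)^j$. Thus $\alpha$ and $\eta$ are even and analytic on $\Omega$, and real on the real axis. From (17) we get the Pell-type identity

$$\alpha^2-1=(\eta^2-1)\gamma^2.\tag{24}$$

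We also need their values on the right side of the cut, at $z=iy$ with $0<y<1$. There $\xi=\xi_r-i\pi/4$, where $\xi_r=\frac12\operatorname{arcosh}(1/y)>0$. Since $a(iy)\ge1$ and $\beta(iy)$ is imaginary, $\varphi:=\arg p(iy)+\pi/4$ lies in $(-\pi/4,3\pi/4)$. By (17), $|p|^2=1+|\gamma|^2$. Hence

$$\alpha=\sqrt{1+|\gamma|^2}\,\cosh(\xi_r-i\varphi),\qquad \eta=\sqrt{1+|\gamma|^{-2}}\,\cosh\big(\xi_r-i\varphi+\tfrac{i\pi}2\big).\tag{25}$$

The values for $-1<y<0$ are the complex conjugates.

**Lemma 2.** *Every stationary ladder has $W_1>4$. The zeros of $\eta^2-1$ in $\Omega$ are simple, and they are $\pm s_-$ and $\pm s_+$, where*

$$0<s_-<s_+,\qquad \eta(s_\pm)=\pm1,\qquad s_-<z_1,\qquad s_+>z_{m-1}.$$

*Proof.* By (14), as $z\to\infty$,

$$\eta\to1,\qquad \frac\alpha\gamma=\Big(\frac2{W_1}-\frac12\Big)\frac1z+O(z^{-3}).\tag{26}$$

Let $n_\infty\ge0$ be the order of the pole of $\alpha$ at infinity. It is even and at most $2m$, with equality exactly when $W_1\ne4$.

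*Upper count.* Take $\tau\in(-1,1)$ different from $\alpha(i)$ and $\alpha(\infty)$. Follow the right side of the cut from $-i$ to $i$, passing $0$ on a small semicircle, on which $\alpha\sim(2z)^{-1/2}$. By (25), $\alpha$ is real on the open cut only when $\varphi=0$, and then $\alpha>1$.

So $\alpha-\tau$ avoids $(-\infty,0]$ on this path, except possibly at the endpoints, where it is nonzero. Its argument therefore changes by at most $2\pi$ in absolute value. By evenness the same holds on the left side. The argument principle shows that $\alpha-\tau$ has at most $n_\infty+2$ zeros in $\Omega$.

By Rouché's theorem, this bound extends to $\tau=\pm1$. Thus each of $\alpha-1$ and $\alpha+1$ has at most $n_\infty/2+1$ pairs $\pm z$ of zeros, counted with multiplicity.

*Lower count.* We have $\alpha(0+)=+\infty$ and $\alpha(z_j)=(-1)^j$. So $\alpha$ vanishes at some $x_j\in(z_{j-1},z_j)$ for each $j=1,\dots,m$, and $|\eta(x_j)|<1$ by (24). Since $\eta(0+)=-\infty$, there is $s_-\in(0,x_1)$ with $\eta(s_-)=-1$.

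By (24), $\alpha^2-1$ then has at least $2m+1$ positive zeros. The upper count forces $n_\infty=2m$. Hence (24) gives $\eta>1$ for large real $z$, and there is $s_+>x_m$ with $\eta(s_+)=1$.

We have now found $2m+2$ pairs of zeros, which exhausts the upper count. So $\eta^2-1$ has no further zeros, and $\alpha-1$ has exactly $m+1$ positive zeros. The sign of $\alpha$ at $+\infty$ is therefore $(-1)^{m+1}$, while that of $\gamma$ is $(-1)^m$. By (26), $W_1>4$. ∎

## Appendix E. Proof of Theorem 2, Parts 2 and 3, and of Lemma 1

**Lemma 3.** *For every stationary ladder with $m$ rounds, some palindromic ladder with $m+1$ rounds has the same ratio and a smaller loss.*

*Proof.* Split the central factor, of weight $W_c$, into two equal halves. Insert between them a factor $R$ of small weight $\delta$, of either forward or feedback type. If $R$ has the type of the central factor, this only increases $W_c$. If it has the opposite type, it adds a round.

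Let $\mathcal T_{1/2}$ be the product of the first half of the ladder, and let $q(z)=\mathcal T_{1/2}(z)(1,1)^{\mathsf T}$. The new transfer matrix is $\mathcal T_{1/2}(-z)^{-1}R\,\mathcal T_{1/2}(z)$. If $f$ is the component of $q$ that $R$ leaves unchanged, then

$$2\gamma_\delta(z)=\det\big(Rq(z),\,q(-z)\big)=2\gamma(z)+\delta zf(z)f(-z).\tag{27}$$

At a zero of $\gamma_\delta$ we have $Rq(z)=p_\delta(z)q(-z)$, with $p_\delta(z)\neq0$. The even and odd parts of $f$ are the entries of a row of $\mathcal T_{1/2}$, so $f(z)$ and $f(-z)$ never vanish together. Hence each $\xi_j$ of the new ladder is the value of

$$\Xi(z)=\ln|f(z)/f(-z)|$$

at the corresponding zero of $\gamma_\delta$. By induction in (3), $f$ equals its leading term times $1+1/(W_1z)+O(z^{-2})$. So $\Xi\sim2/(W_1z)$ and $\Xi'\sim-2/(W_1z^2)$ at infinity.

Let $D_{\rm old}(\delta)$ be the part of the loss due to the zeros near $z_1,\dots,z_m$. Define the even polynomial

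$$\chi(z)=\Xi'(z)f(z)f(-z)=f'(z)f(-z)+f(z)f'(-z).$$

Differentiating (27) at $\delta=0$ gives $d\xi_j/d\delta=-z_j\chi(z_j)/(2\gamma'(z_j))$. By (5) and the residue theorem,

$$D_{\rm old}'(0)=-\frac12\sum_{j\ne0}\operatorname{Res}_{z_j}\frac{\chi}{2\gamma}=\frac{f'(0)}{G+H}-\frac12\lim_{z\to\infty}\frac{z\chi(z)}{2\gamma(z)}.\tag{28}$$

For a forward insertion, $f'(0)=-H/2$. For a feedback insertion, $f'(0)=G/2$. Since $\ell=\ln((G+H)/G)$, the first term of (28) equals $\frac G2\,d\ell/d\delta$ in both cases.

For an insertion of the central type, $\deg f=m$ and the limit in (28) is zero.

For an insertion of the opposite type, comparing leading coefficients in (27) with the help of (14) gives $zf(z)f(-z)/(2\gamma)\sim-W_cz^2/4$. So the limit in (28) is $W_c/(2W_1)$. There is also one new positive zero, with $z^2\sim4/(\delta W_c)$ as $\delta\to0$. It adds $\sinh^2\Xi(z)\sim\delta W_c/W_1^2$ to the loss.

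Now insert weight $\delta$ of the opposite type, and increase $W_c$ by the amount $O(\delta)$ that keeps $H/G$ fixed. The old zeros depend smoothly on both parameters, and the asymptotics of the new zero are unchanged. The terms in $d\ell$ cancel, so the loss changes by

$$\delta\,\frac{W_c}{W_1}\Big(\frac1{W_1}-\frac14\Big)+o(\delta).$$

This is negative for small $\delta>0$, by Lemma 2. ∎

*Proof of Theorem 2, parts 2 and 3.* Appendix C reduces a minimizer to a stationary ladder with $m'\le m$ rounds and the same loss. If $m'<m$, Lemma 3 and padding would give a smaller loss. So $m'=m$, and every run is a single coordinate. This proves part 2.

Lemma 3 now gives $\Gamma_{m+1}<\Gamma_m$. For $m=1$, the only candidate up to scale is $(\frac12,\rho,\frac12)$. It has $z_1^2=4(1+\rho)/\rho$ and $c=-\rho z$, so its loss is $4\rho(1+\rho)$. ∎

*Proof of Lemma 1.* Equation (23) gives (7), and hence upper semicontinuity. Compactness gives lower semicontinuity. The bound $\Gamma_m\le4\rho(1+\rho)$ gives the limit at $0$, and also $\cosh^2\xi_1\le1+\Gamma_m\le(1+2\rho)^2$. By Lemma 2, $G\ge2W_1>8$.

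For the remaining inequality, put $\zeta=\sum_{j=1}^mz_j^{-2}$. Expanding (20) at $0$ and using (13) gives

$$\Lambda:=\sum_{j\ne0}\frac{\omega_j\cosh\xi_j}{z_j^2}=\frac{GH-2\zeta}{G+H},\qquad \sum_{j\ne0}\frac{\omega_j\sinh\xi_j}{z_j}=\frac{2H}{G+H}.\tag{29}$$

By (5), the $j$th term of the first sum is $2\cosh^2\xi_j$ times that of the second, and $|\xi_j|\le\xi_1$. So $\Lambda\le4H\cosh^2\xi_1/(G+H)$.

Identity (22) holds at any scale of the weights. It gives $8\zeta=\|Q\|_F^2\le\|M\|_F^2=2GH$, so $\Lambda\ge GH/(2(G+H))$. The two bounds on $\Lambda$ give $G\le8\cosh^2\xi_1$. ∎

## Appendix F. Proof of Theorem 3

Integrating $G/2>4$ gives the lower bound in (10), and Theorem 2 gives $\Gamma\le4\rho(1+\rho)$. For the other claims, fix an optimal stationary ladder and use the notation of Appendix D. Let $\mathbb H=\{\operatorname{Re}z>0\}$.

*a) A probability measure.* By Lemma 2, $\sqrt{\eta^2-1}$ has a single-valued branch on $\mathbb H\setminus[s_-,s_+]$ that is positive on $(0,s_-)$. The function

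$$\mathcal U=\ln\big|\eta-\sqrt{\eta^2-1}\big|$$

is harmonic there, and $\eta$ lies on the ellipse with foci $\pm1$ and semiaxes $\cosh\mathcal U$ and $|\sinh\mathcal U|$. The boundary behavior of $\mathcal U$ is as follows.

- It vanishes on $[s_-,s_+]$ and at infinity. It tends to $+\infty$ at $0$, at a logarithmic rate.
- For real $|y|>1$, $\eta(iy)$ is real and differs from $\pm1$. For large $|y|$, (24) gives $\eta(iy)^2<1$. Hence $\mathcal U(iy)=0=\operatorname{Re}\xi(iy)$ for all $|y|\ge1$.
- For $0<|y|<1$, (25) places $\eta$ on the ellipse of parameter $\xi_r$ dilated by the factor $\sqrt{1+|\gamma|^{-2}}$. This curve lies between the confocal ellipses of parameters $\xi_r$ and $\xi_r+\operatorname{arsinh}(1/|\gamma|)$. The sign of $\mathcal U$ is positive, by continuity from $0$.

The zeros of $\gamma$ are real and $G>8$, so $|\gamma(iy)|\ge\gamma'(0)|y|\ge\rho|y|$. Therefore

$$0\le\mathcal U(iy)-\operatorname{Re}\xi(iy)\le\operatorname{arsinh}\frac1{\rho|y|},\qquad 0<|y|<1.\tag{30}$$

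By the minimum principle, $\mathcal U>0$ on $\mathbb H\setminus[s_-,s_+]$. So $\eta$ takes no value in $[-1,1]$ there. A critical point of $\eta$ in $(s_-,s_+)$ would produce nonreal preimages of $(-1,1)$, so there is none. Thus $\eta$ maps $[s_-,s_+]$ bijectively onto $[-1,1]$.

Let $\nu$ be the pullback under this bijection of the arcsine probability law $\nu_0$ on $[-1,1]$. Since $\mathcal U=\ln2+\int\ln|\eta-\tau|\,d\nu_0(\tau)$, we have $\Delta\mathcal U=2\pi\nu$ in $\mathbb H$. Define the Green potential

$$\mathcal V(z)=\int\ln\Big|\frac{z+s}{z-s}\Big|\,d\nu(s)\ge0.$$

The function $\mathcal U+\mathcal V-\operatorname{Re}\xi$ is harmonic in $\mathbb H$, vanishes at infinity, and grows at most logarithmically at $0$. It is therefore the Poisson integral of its boundary values. By (30), for $x>0$,

$$0\le\mathcal U(x)+\mathcal V(x)-\xi(x)\le\frac{\epsilon_\rho}x,\qquad \epsilon_\rho=\frac2\pi\int_0^1\operatorname{arsinh}\frac1{\rho y}\,dy.\tag{31}$$

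For $\rho\ge2$, we have $\epsilon_\rho=O(\rho^{-1}\ln\rho)$.

*b) The moment $\mu=\int s^{-1}d\nu(s)$.* For $r,s>0$,

$$\int_r^\infty\ln\Big|\frac{x+s}{x-s}\Big|\frac{dx}{\sqrt{x^2-r^2}}=\pi\arcsin\min\{1,s/r\}.$$

Indeed, both sides vanish at $s=0$. The $s$-derivative of the left side is the principal value of $\int_0^\infty2\,dt/(t^2+r^2-s^2)$. This equals $\pi/\sqrt{r^2-s^2}$ for $s<r$, and $0$ for $s>r$.

Taking $r=1/\kappa$ and integrating against $\nu$ gives

$$h(\kappa):=\int\arccos\min\{1,\kappa s\}\,d\nu(s)=\frac\pi2-\frac1\pi\int_r^\infty\frac{\mathcal V(x)\,dx}{\sqrt{x^2-r^2}}.$$

The function $h$ is nonnegative, vanishes for $\kappa\ge1/s_-$, and satisfies $\int_0^\infty h\,d\kappa=\mu$. Replacing $\mathcal V$ by $\xi$ on the right side gives $h_0(\kappa)=(\pi^2-\Psi(\kappa))/(2\pi)$.

By (31), $\mathcal V(x)\le\xi(x)+\epsilon_\rho/x$ for all $x>0$, and $\mathcal V\ge\xi$ on $[s_-,s_+]$. For $x>s_+$, we have $\mathcal V(x)\ge0\ge\xi(x)-1/(2x)$. Hence

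$$h(\kappa)\ge h_0(\kappa)-\frac{\epsilon_\rho\kappa}2\quad(\kappa>0),\qquad h(\kappa)\le h_0(\kappa)+\frac1{4s_+}\quad(0<\kappa\le1/s_-).\tag{32}$$

The function $h_0$ is decreasing and vanishes at $\kappa_*$. Integration by parts gives

$$\max_{\kappa'>0}\int_0^{\kappa'}h_0\,d\kappa=\int_0^{\kappa_*}h_0\,d\kappa=\frac1{2\pi}\int_0^{\kappa_*}\kappa\Psi'(\kappa)\,d\kappa=\lambda_*.$$

Integrate the two bounds in (32) over $(0,\kappa_*)$ and $(0,1/s_-)$ respectively, and evaluate the second at $\kappa=1/s_-$. This gives

$$\lambda_*-\frac{\epsilon_\rho\kappa_*^2}4\le\mu\le\lambda_*+\frac1{4s_-s_+},\qquad \Psi(1/s_-)\le\pi^2+\frac\pi{2s_+}.\tag{33}$$

*c) The upper bound in (10).* Fix $\bar\rho$, and let $\rho\le\bar\rho$. The $\xi_j$ decrease in $j$, so $(m-1)\sinh^2\xi_{m-1}\le4\bar\rho(1+\bar\rho)$. By Lemma 2 and (5), $s_+>1/\sinh2\xi_{m-1}$. Thus $s_+\to\infty$ as $m\to\infty$, uniformly in $\rho\le\bar\rho$.

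By (33), $1/z_1<1/s_-\le\kappa_*+o(1)$. By (5) and (8),

$$\frac G2\le2+2\sqrt{1+z_1^{-2}}\le2+2\sqrt{1+\kappa_*^2}+o(1).$$

Integrating in $\ell$ and letting $m\to\infty$ completes the proof of (10).

*d) The expansion (11).* Take $m$ so large that $s_+\ge1$ for all ratios up to $\bar\rho$. From here on, all implied constants are absolute, and $\rho\le\bar\rho$ exceeds a large absolute constant.

By (33), $1/s_-=O(1)$, so $\xi_1$ and $G$ are $O(1)$. Then $\Gamma_m(\rho)=O(\ln\rho)$ by Lemma 1, and $\zeta=\sum_{j=1}^m\sinh^22\xi_j\le4\Gamma_m(\rho)\cosh^2\xi_1=O(\ln\rho)$. By (29),

$$\Lambda=G+O(\rho^{-1}\ln\rho).$$

For $0<|z|\le s_-/2$, (20) gives

$$\frac{p(z)}{\gamma(z)}=\frac2{(G+H)z}+\frac{1-\rho}{1+\rho}-\Lambda z+O(z^2),$$

where the remainder is at most $2\Lambda|z|^2/s_-$. Put $x=\rho^{-1/3}$. Then $(p/\gamma)(\pm x)=-e^{\pm\Lambda x}(1+O(x^2))$, and so

$$\eta(x)=\frac12\Big[\frac p\gamma(x)\,e^{-\xi(x)}+\frac p\gamma(-x)\,e^{\xi(x)}\Big]=-\cosh\big(\xi(x)-\Lambda x\big)\big(1+O(x^2)\big).$$

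Since $\xi(x)-\Lambda x\ge1$, it follows that $\mathcal U(x)=\xi(x)-\Lambda x+O(x^2)$. Also $\mathcal V(x)=2\mu x+O(x^3)$. Substituting both into (31) gives $2\mu=\Lambda+O(x\ln\rho)$. With (33), we conclude that

$$\frac G2=\lambda_*+O(\rho^{-1/3}\ln\rho)+O(1/s_+).$$

Integrate in $\ell$ from $\rho$ to $\bar\rho$, and let $m\to\infty$. The result is

$$\Gamma(\bar\rho)-\Gamma(\rho)=\lambda_*\ln\frac{1+\bar\rho}{1+\rho}+O(\rho^{-1/3}\ln\rho),$$

uniformly in $\bar\rho\ge\rho$. So $\Gamma(\rho)-\lambda_*\ln(1+\rho)$ converges to a limit $\lambda_0$, at the rate stated in (11). ∎

## Appendix G. Proof of Theorem 4

All constants in this appendix depend only on $\rho$. We have $0\le\mathrm{Gap}^\star\le(1+\rho)S$ and $0\le\Gamma_m(\rho)\le4\rho(1+\rho)$. It therefore suffices to treat large $S$.

*a) Achievability.* Let $(C,w)$ be an optimal ladder code with $\|w\|=1$. For $s$ near $1$ and $t>0$, put

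$$V_s=P_1+sP_2,\qquad C_s=V_sCV_s^{-1},\qquad w_s=tV_sw.$$

This scales $g$ and replaces $(F,A)$ by $(F/s,sA)$. The noise energies $\Delta_i(s)=\frac14\|P_i(C_s-J)\|_F^2$ are bounded, continuous, and equal to $\Delta_i(1)+O(|s-1|)$.

Choose $t=O(\sqrt S)$ so that $E_1=S$. Then $E_2=\rho S$ exactly when

$$\rho s^2\big(S-\Delta_1(s)\big)=\rho S-\Delta_2(s).$$

By the intermediate value theorem, this equation has a solution $s=1+O(1/S)$. The vector $V_s^{-1}w$ is fixed by $C_s^{\mathsf T}$, so the last term of (2) is at most $t^2\|(V_s-V_s^{-1})w\|^2=O(1/S)$. The gap of this scheme is therefore $\Gamma_m(\rho)+O(1/S)$.

*b) Converse.* Consider a feasible scheme $(C,w)$. We may assume that its gap is at most $4\rho(1+\rho)$. All four terms in (2) are then bounded. By Theorem 1,

$$\|P_1w\|^2=S+O(1),\qquad \|P_2w\|^2=\rho S+O(1).$$

The angle $\vartheta$ between $w$ and $u$ satisfies $\|w-u\|=\|w\|\sin\vartheta$, so $\vartheta=O(S^{-1/2})$.

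The matrix

$$Z=I-\frac{ww^{\mathsf T}}{\|w\|^2}+\frac{uu^{\mathsf T}}{\|u\|^2}$$

satisfies $Zw=u$. Two of its eigenvalues are $1\pm\sin\vartheta$, and the rest equal $1$. Write $Z=U^{\mathsf T}U$, with $U$ lower triangular and with positive diagonal. Since $\operatorname{tr}Z=N$,

$$\|U-I\|_F^2=2\sum_t(1-U_{tt})\le-2\sum_t\ln U_{tt}=-\ln\cos^2\vartheta=O(\vartheta^2).$$

This bound does not depend on the dimension.

The pair $(C',w')=(UCU^{-1},Uw)$ is aligned, because $C'^{\mathsf T}w'=U^{-\mathsf T}C^{\mathsf T}u=U^{-\mathsf T}u=w'$. Its ratio is $\rho'=\rho+O(\vartheta+1/S)$. Moreover $\|C\|_2\le1+2\sqrt{D(C)}$, so

$$\|C'-C\|_F\le2\|U-I\|_F\,\|C\|_2\,\|U^{-1}\|_2=O(\vartheta).$$

Hence $D(C)\ge\Gamma_m(\rho')-O(\vartheta)$. By Lemma 1, $\Gamma_m$ is Lipschitz near $\rho$, uniformly in $m$. So (2) gives, for some constant $K$ and all large $S$,

$$(1+\rho)S-\mathrm{SNR}\ \ge\ \Gamma_m(\rho)-K\vartheta-\frac KS+\frac{S\vartheta^2}4\ \ge\ \Gamma_m(\rho)-\frac{K^2+K}S.$$

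This proves (12). At fixed powers, $S$ is proportional to $T$ and $\Gamma_{T-1}(\rho)\to\Gamma(\rho)$, which gives the last assertion. ∎
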